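# Log-log Convergence for Noisy Optimization: a Two-Step Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Astete-Morales, Liu and Teytaud showed that a scale invariant evolution strategy which converges log-linearly without noise keeps this behavior on $\|x\|^p+\mathcal N$, provided that each point of iteration $n$ is evaluated $\lceil K\zeta^n\rceil$ times with $K$ and $\zeta$ large. We give a shorter proof, made of one inequality and one geometric series. It rests on the fact that the norm of an offspring, raised to the power $\min(p,d)$, has a bounded density. The proof (i) treats all $p>0$ and all dimensions $d$ together, (ii) gives an explicit condition on $\zeta$ which cannot be improved in general, and (iii) extends to adaptive resampling without scale invariance.

## 1 Introduction

We recall the problem, discuss the existing proofs, and then explain what is simplified. Throughout, $\log$ is the natural logarithm and $\|\cdot\|$ is the Euclidean norm of $\mathbb R^d$.

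**Noisy optimization.** Let $p>0$. An evaluation at $z\in\mathbb R^d$ returns
$$f(z)=\|z\|^p+\mathcal N, \tag{1}$$
with an independent copy of $\mathcal N$ at each call. In [1], $\mathcal N$ is a standard Gaussian variable. Outside Section 3, we only use that its variance is at most $1$.

**Log-linear and log-log rates.** Convergence is *log-linear* when the logarithm of the distance to the optimum decreases linearly with the iteration number. It is *log-log* when this logarithm decreases linearly with the logarithm of the number of evaluations. By Theorem 1 of Astete-Morales, Liu and Teytaud [1], exponential resampling preserves log-linear convergence under noise, and so yields a log-log rate.

The log-log slope $-1/(2p)$ is reached by a dedicated estimation of distribution algorithm [2]. For $p=2$, a wide family of evolution strategies cannot beat it [3], and Conjecture 2 of [4] predicts that suitable resampling attains it.

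**Existing proofs.** The closest arguments are the following.

- The proof in [1] shows that, with high probability, noise never changes a ranking. It introduces a threshold $e^{-\gamma n}$. It then bounds separately the probability that a fitness gap is below the threshold and the probability that a noise average is above half of it, and tunes three exponents. This takes six steps.
- Cauwet [5] follows the same plan, in four lemmas, for noise which vanishes at the optimum. Her Lemma 1 bounds the Gaussian mass of a spherical shell through a Taylor expansion and a case distinction. The exponent $\min(1,d/p)$ used below already appears there.
- Gissler [6] treats a different, noise-free problem by a similar comparison of two runs, using anti-concentration for Gaussian polynomials.

**What is simplified.** The idea of comparing the noisy and noise-free rankings belongs to [1], and the use of shells to [5]. What changes is the estimate. We compare the fitness gap directly with the noise, in a coordinate in which the offspring have a bounded density. The probability of a misranking is then at most a constant times a moment of the noise. No threshold, tail inequality, tuning of exponents or case distinction remains.

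**Overview of the paper.** Section 2 proves the theorem and derives its corollaries. Section 3 shows on an example why two of the hypotheses are needed. The proof of the theorem is entirely in Section 2.2 and uses no cited result.

## 2 Theoretical analysis: one bound on misranking is enough

Section 2.1 fixes the setting. Section 2.2 treats scale invariant strategies with exponential resampling, and Section 2.3 treats general step-sizes and adaptive resampling.

### 2.1 Preliminary: the algorithm and its noise-free run

> **Algorithm 1.** A $(\mu,\lambda)$ evolution strategy with $r_n\ge1$ resamplings.
>
> Start from $x_1\in\mathbb R^d$ and $\sigma_1>0$. For $n=1,2,\dots$:
>
> 1. Draw the offspring $i_{n,j}=x_n+\sigma_nZ_{n,j}$ for $1\le j\le\lambda$. The $Z_{n,j}$ have density $g$ and are independent of each other and of the past.
> 2. Rank the offspring by the average of $r_n$ evaluations each, breaking ties by index, and select the first $\mu$.
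> 3. Compute $x_{n+1}$ and $\sigma_{n+1}$.

The update in line 3 is any measurable rule, possibly randomized, which uses the evaluations only through the rankings. The *noise-free run* is obtained by ranking according to $\|z\|$, or equivalently $\|z\|^p$.

Put
$$q=\min(p,d),\qquad \beta=\frac q{2p}\in\left(0,\tfrac12\right].$$
The proof in [1] takes $g$ to be the standard Gaussian density. We only need that, for some constant $M$,
$$g(z)\le M(1+\|z\|)^{q-d}\quad\text{for all }z. \tag{2}$$
This is assumed in all of Section 2. The Gaussian density satisfies Eq. 2 for all $p$ and $d$, and every bounded density does when $p\ge d$. The pseudocode of [1] allows any bounded density, but Section 3 shows that the theorem is false in that generality when $p<d$.

Log-linear convergence is expressed by the following bounds, in which all constants are positive:
$$\forall n\ge1,\qquad C'e^{-\alpha'n}\le\|x_n\|\le Ce^{-\alpha n}; \tag{3}$$
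$$\forall n\ge1,\qquad V'e^{-\rho'n}\le\sigma_n\le Ve^{-\rho n}. \tag{4}$$
As in [1], they are hypotheses on the noise-free run. Section 2.2 uses only Eq. 3.

### 2.2 Exponential resampling under scale invariance

**Theorem 1** ([1, Theorem 1], with explicit $\zeta_0$). *Let $\delta>0$. Assume that $\sigma_n=C''\|x_n\|$ for a constant $C''>0$, and that the noise-free run satisfies Eq. 3 with probability at least $1-\delta/2$. Take any*
$$\zeta_0>e^{2p\alpha'}.$$
*Then there is $K_0>0$ such that, for all $K\ge K_0$ and $\zeta\ge\zeta_0$, the run on the noisy function of Eq. 1 with $r_n=\lceil K\zeta^n\rceil$ satisfies Eq. 3, with the same constants, with probability at least $1-\delta$.*

**Remarks:** (i) The starting point is arbitrary; [1] takes $x_1=(1,\dots,1)$.

(ii) The proof shows that noise costs only $O(K^{-\beta})$ in probability. It therefore also covers the reading of the hypothesis in which $C$ and $C'$ depend on the run. Indeed, the events given by Eq. 3 with $C=1/C'=k$ increase with $k$, so one of them has probability at least $1-3\delta/4$.

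(iii) The proof in [1] uses a bound on the density of the fitness gap between two offspring. There is no such bound when $p>2d$: two Gaussian offspring both have $\|z\|^p\le\varepsilon$ with probability of order $\varepsilon^{2d/p}\gg\varepsilon$. Working with the power $q$ removes this difficulty.

**Proof of the theorem.** Give the noisy and noise-free runs the same mutations and the same internal randomness. Below, $x_n$, $\sigma_n$ and $i_{n,j}$ refer to the noise-free run, so they are independent of the noise. Reserve an independent sequence of noise values for each pair $(n,j)$, and let $\xi_{n,j}$ be the average of its first $r_n$ terms. Let $U_n$ be the event that, for some $j\ne k$,
$$\bigl|\,\|i_{n,j}\|^p-\|i_{n,k}\|^p\bigr|\le|\xi_{n,j}-\xi_{n,k}|. \tag{5}$$
If no $U_n$ occurs, adding the noise changes no ranking, and the two runs coincide by induction on $n$.

**Step 1: one iteration.** Let $\kappa_n=1+\|x_n\|/\sigma_n$. We show that, whenever $\sigma_n>0$,
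$$P(U_n\mid x_n,\sigma_n)\le B\,\kappa_n^{d-q}\,\bigl(r_n\sigma_n^{2p}\bigr)^{-\beta}, \tag{6}$$
where $B$ depends only on $d,p,\lambda,M$.

Condition on $x_n,\sigma_n$ and put $y_j=i_{n,j}/\sigma_n$. Since $\|v\|\le\kappa_n(1+\|v-x_n/\sigma_n\|)$, Eq. 2 bounds the density of $y_j$ at $v$ by $M\kappa_n^{d-q}\|v\|^{q-d}$. In polar coordinates, with $S$ the area of the unit sphere,
$$\int_{a\le\|v\|^q\le b}\|v\|^{q-d}\,dv=\frac Sq\,(b-a)\qquad(0\le a\le b).$$
So $\|y_j\|^q$ has a density bounded by $L=M\kappa_n^{d-q}S/q$.

We have $|s^{q/p}-t^{q/p}|\le|s-t|^{q/p}$ for $s,t\ge0$, because $q\le p$. Hence Eq. 5 forces $\|y_j\|^q$ into the interval with center $\|y_k\|^q$ and radius $\sigma_n^{-q}|\xi_{n,j}-\xi_{n,k}|^{2\beta}$. This interval is independent of $y_j$. So Eq. 5 has probability at most
$$2L\,\sigma_n^{-q}\;\mathbb E|\xi_{n,j}-\xi_{n,k}|^{2\beta}\;\le\;2L\,\sigma_n^{-q}\,(2/r_n)^{\beta},$$
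by Jensen's inequality and $\mathbb E(\xi_{n,j}-\xi_{n,k})^2\le2/r_n$. Summing over the pairs gives Eq. 6.

**Step 2: all iterations.** Let $E$ be the event that the noise-free run satisfies Eq. 3. Scale invariance gives $\kappa_n=1+C''$, so by Eq. 6,
$$P\Bigl(E\cap\bigcup_{n\ge1}U_n\Bigr)\le\sum_{n\ge1}P\bigl(U_n,\ \sigma_n\ge C'C''e^{-\alpha'n}\bigr)\le\frac{B(1+C'')^{d-q}}{(C'C'')^q\,K^\beta}\sum_{n\ge1}\Bigl(\frac{e^{2p\alpha'}}{\zeta_0}\Bigr)^{\beta n}.$$
The series converges, so the right-hand side is at most $\delta/2$ for all $K$ beyond some $K_0$. Then, with probability at least $1-\delta$, the event $E$ occurs and the two runs coincide. □

We now count evaluations. Let $e_n=\lambda(r_1+\dots+r_n)$ be their number after $n$ iterations.

**Corollary 1: log-log rate for the exponential rule.** *In the setting of Theorem 1, the noisy run satisfies, with probability at least $1-\delta$,*
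$$-\frac{\alpha'}{\log\zeta}\le\liminf_n\frac{\log\|x_n\|}{\log e_n}\le\limsup_n\frac{\log\|x_n\|}{\log e_n}\le-\frac{\alpha}{\log\zeta}.$$

This follows by taking logarithms in Eq. 3, since $\log e_n\sim n\log\zeta$.

### 2.3 Extension: general step-sizes and adaptive resampling

Step 1 does not use scale invariance. It also allows $r_n$ to be a function of $\sigma_n$: this number is fixed by the conditioning, and it is the same in both runs as long as they coincide. So only the series in Step 2 changes. This gives the following counterpart of [1, Corollary 2].

**Corollary 2: no scale invariance.** *Assume that the noise-free run satisfies Eqs. 3 and 4 with probability at least $1-\delta/2$, and put $\tau=(d-q)\max(0,\rho'-\alpha)/\beta$. Use one of the following rules:*

- *$r_n=\lceil K\zeta^n\rceil$, with $\log\zeta>2p\rho'+\tau$;*
- *$r_n=\lceil Y\sigma_n^{-\eta}\rceil$, with $\eta>2p+\tau/\rho$.*

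*If $K$, respectively $Y$, is large enough, then with probability at least $1-\delta$ the two runs coincide and satisfy Eqs. 3 and 4.*

**Proof of Corollary 2.** When the bounds of Eqs. 3 and 4 hold at index $n$, we have $\kappa_n^{d-q}=O(e^{\beta\tau n})$. For the two rules respectively, $r_n\sigma_n^{2p}$ is then at least
$$KV'^{\,2p}e^{(\log\zeta-2p\rho')n}\qquad\text{or}\qquad YV^{2p-\eta}e^{(\eta-2p)\rho n}.$$
Summing Eq. 6 as in Step 2 gives a convergent geometric series, of total $O(K^{-\beta})$ or $O(Y^{-\beta})$. □

**Remark:** Self-adaptive mutations are covered. If a standard Gaussian vector, with density $\varphi$, is multiplied by an independent log-normal factor $s$, then $g(z)=\mathbb E[s^{-d}\varphi(z/s)]$. This is at most $\varphi(0)\,\mathbb E s^{-d}$, and also at most $\|z\|^{-d}\sup_v\|v\|^d\varphi(v)$. So Eq. 2 holds.

When the noise-free run has an exact rate, we obtain an exact slope. Strategies satisfying the next hypothesis are given in [6, Proposition 2.1 and Theorem 2.2].

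**Corollary 3: exact slopes.** *Assume that the noise-free run has positive step-sizes, and that $\frac1n\log\|x_n\|$ and $\frac1n\log\sigma_n$ both tend almost surely to a constant $-A<0$. Let $\delta>0$. In the noisy run, with probability at least $1-\delta$, the ratio $\log\|x_n\|/\log e_n$ tends to:*

- *(a) $-A/\log\zeta$, for the exponential rule with any $\zeta>e^{2pA}$ and $K$ large enough;*
- *(b) $-1/\eta$, for the adaptive rule with any $\eta>2p$ and $Y$ large enough;*
- *(c) $-1/(2p)$, for a suitable deterministic sequence $(r_n)$.*

**Proof of Corollary 3.** By Egorov's theorem, there is a deterministic sequence $0\le h_n=o(n)$ such that, with probability at least $1-\delta/2$, the noise-free run satisfies
$$\forall n\ge1,\qquad\log\kappa_n\le h_n\quad\text{and}\quad|\log\sigma_n+An|\le h_n.$$
(Uniform convergence handles large $n$, and the first few $h_n$ are taken large.) When these bounds hold at index $n$, the right-hand side of Eq. 6 is at most $B(t_n/r_n)^\beta$, for a deterministic sequence $t_n=e^{2pAn+o(n)}$.

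In case (a), $r_n\ge K\zeta^n$. In case (b), $r_n\ge Ye^{\eta(An-h_n)}$. In case (c), take $r_n=\lceil Kn^{2/\beta}t_n\rceil$. Each time, the sum over $n$ is $O(K^{-\beta})$ or $O(Y^{-\beta})$. So the runs coincide with probability at least $1-\delta$ when $K$ or $Y$ is large.

Almost surely on this event, $\frac1n\log r_n$ tends to $\log\zeta$, $\eta A$ or $2pA$ respectively. These limits are positive, so $\frac1n\log e_n$ has the same limit. □

For $p=2$, case (c) gives the slope $-1/2$ for the simple regret $\|x_n\|^2$. This is the conclusion of [4, Conjecture 2], for the strategies covered by Corollary 3.

## 3 Limits of the theorem: an example

We consider an artificial strategy which never recovers from a wrong selection. It is allowed by Algorithm 1, so it limits the general statement. It says nothing about the update rules used in practice.

Take $\lambda=2$, $\mu=1$, $x_1=(1,\dots,1)$, $\sigma_n=\|x_n\|$ and $A>0$. If $x_n$ is a positive multiple of $x_1$ and the selected offspring has minimal norm, set $x_{n+1}=e^{-A}x_n$. Otherwise set $x_{n+1}=-x_1$.

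The noise-free run is $x_n=e^{-A(n-1)}x_1$, so Eq. 3 holds surely with $\alpha=\alpha'=A$. One wrong selection traps the parent at $-x_1$ forever.

**Proposition 1.** *Let the noise be standard Gaussian and let $r_n=\lceil K\zeta^n\rceil$ with $K,\zeta>0$.*

*(i) If $\zeta\le e^{2pA}$, the noisy run is almost surely trapped, whatever $K$ and $g$ are.*

*(ii) If $p<d$, there is a bounded density $g$ for which the noisy run is almost surely trapped, whatever $K$ and $\zeta$ are.*

**Proof of Proposition 1.** Let $W_n$ be the event that noise reverses the order of the two offspring of the noise-free run at iteration $n$. The parents of that run are deterministic, so the $W_n$ are independent. By the second Borel–Cantelli lemma, it suffices to show that $\sum_nP(W_n)=\infty$.

With $u=x_1/\|x_1\|$ and $\Phi$ the standard Gaussian distribution function,
$$P(W_n)=\mathbb E\,\Phi\bigl(-\sigma_n^p\sqrt{r_n/2}\;G\bigr),\qquad G=\bigl|\,\|u+Z_{1,1}\|^p-\|u+Z_{1,2}\|^p\bigr|.$$

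(i) The sequence $\sigma_n^p\sqrt{r_n}$ is bounded, so $P(W_n)$ is bounded away from $0$.

(ii) Since $p<d$, we can choose $b_k>0$ with $(b_k+1)^{p/d}-b_k^{p/d}\le\exp(-16^k)$ for each $k\ge1$. With probability $2^{-k}$, let $u+Z$ be uniform on the shell $\{v:b_k\le\|v\|^d\le b_k+1\}$. All these shells have the same volume, so the density of $Z$ is bounded.

Given $n$, take $k$ with $4^{k-1}\le n<4^k$. Both points lie in shell $k$ with probability at least $4^{-k}\ge1/(4n)$, and then $G\le e^{-n^2}$. Therefore
$$P(W_n)\ge\frac1{4n}\,\Phi\bigl(-\sigma_n^p\sqrt{r_n/2}\;e^{-n^2}\bigr)\sim\frac1{8n},$$
and the series diverges. □

## 4 Conclusion

We summarize the proof and its consequences, and mention what is left open.

**Log-log convergence.** The main theorem of [1] follows by summing Eq. 6 over the iterations. The same inequality handles adaptive resampling and strategies without scale invariance.

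**Parameters and slope.** Any $\zeta>e^{2p\alpha'}$ is sufficient when $K$ is large, and this bound cannot be lowered for the whole class of update rules. When the noise-free run has an exact rate, the exponential and adaptive rules come arbitrarily close to the slope $-1/(2p)$, and some deterministic rule attains it.

**Further work.** The rule in Corollary 3(c) is not explicit, and it would be useful to have one that is. Polynomial resampling, studied experimentally in [1], is not covered here. The proof of Proposition 1(i) applies to it unchanged, so a convergence proof for that rule must use more about the update than its noise-free convergence.
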